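# Exact posterior asymptotics for Dirichlet mixtures of non-analytic exponential power densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Dirichlet location mixtures of exponential power densities whose shape parameter $p$ is fixed and is not an even integer. The true density is a mixture of the same kernel, with a bounded, piecewise continuous mixing density that has enough moments, and the tails of the base measure are bounded below. The scale is either known or has a compactly supported prior. In the latter case we need a selection condition, which holds for bounded location spaces and for the normal-Laplace density. We prove that the Hellinger error of a posterior draw is asymptotic to an explicit constant times $(\log n/n)^{(p+1)/(2p+3)}$, however smooth the mixing density is. The number of clusters is asymptotic to an explicit constant times $(n/\log n)^{1/(2p+3)}$. Almost all clusters are locally equally spaced, and the error is a wave of explicit shape, amplitude and frequency. The data fix the phase of this wave. Consequently, the Bayes' estimator has the same error as a single draw, independent draws agree on the positions of almost all clusters, and the average coverage of pointwise credible intervals tends to zero.

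**AMS subject classifications:** Primary 62G07, 62G20; secondary 62G15.

**Keywords and phrases:** Bayesian density estimation, credible set, Dirichlet process, exponential power distribution, number of clusters, optimal quantization, rate of convergence.

**Contents**

1. Introduction
2. Preliminaries
3. Finite mixtures
4. Infinite mixtures
5. Final remarks

Appendix: Auxiliary results

## 1. Introduction

The posterior of a Dirichlet mixture is used to estimate a density, to measure the uncertainty of the estimate and to cluster the observations. Most asymptotic results concern the first use and give upper bounds on a rate. This article addresses all three uses for the non-analytic members of the exponential power (EP) family
$$\psi_\sigma(x)=\frac1{\sigma c_p}\exp\Big\{-\frac{|x|^p}{p\sigma^p}\Big\},\qquad c_p=2p^{1/p}\Gamma(1+1/p).$$
The family contains the Laplace density ($p=1$) and the normal density ($p=2$).

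Scricciolo [15] proved that a location mixture of EP densities is recovered at a nearly parametric rate when $p$ is an even integer. For other shapes, with the scale in a compact interval, she obtained $n^{-1/4}$ for $p\ge1$ and $n^{-p/(2p+2)}$ for $1/2<p<1$, up to logarithms. She asked whether these bounds are sharp, and whether and why an irregular kernel slows the posterior down. For the Laplace kernel with known scale and bounded locations, Gao and van der Vaart [7] improved the bound to $(\log n/n)^{3/8}$. Rousseau and Scricciolo [12] reached $n^{-2/5}$ up to logarithms, with a different prior whose mixing distribution is itself a normal mixture. For the Laplace kernel with unknown scale, the recent work of Bariletto, Le, Rinaldo and Ho [2] still relies on the rate $n^{-1/4}$. All these results are upper bounds.

On clustering, Ascolani [1] showed that the number of clusters has order $\log n$ when the truth is a finite mixture of smooth kernels and the concentration parameter is large enough. Rajkowski [11] described the most probable partition in normal mixtures. On uncertainty, Szabó, van der Vaart and van Zanten [16] exhibited credible balls that fail to cover. Rousseau and Szabó [13] showed that credible balls of sieve priors in regression may have to be inflated by $\sqrt{\log n}$.

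We assume that $p$ is not an even integer and that the true density $f_0$ is a mixture of the same kernel. Its mixing density $g_0$ is bounded, piecewise continuous and has enough moments. The conditions on the prior, including the one needed for an unknown scale, are in Section 2. Theorem 4.1 then gives the exact asymptotics of the error and of the number $K_n$ of clusters, and describes the positions and sizes of almost all clusters. For the Laplace kernel it reads
$$K_n\sim\Big(\frac{n}{72\,\sigma_0^4\log n}\Big)^{1/5}\int\Big(\frac{g_0^2}{f_0}\Big)^{1/5},\qquad d_H^2(f,f_0)\sim\frac{K_n\log n}{40\,n},\tag{1.1}$$
where $f$ is a posterior draw. Theorem 4.2 shows that the posterior spread is negligible compared with this error. We know of no earlier result that identifies such constants for these priors.

The proof also explains the loss in the rate. Each atom of the mixing distribution costs a multiple of $\log n$ in prior log-probability and leaves a cusp in the density. With $K$ atoms, the cusps cause an error of order at least $K^{-(p+1)}$. The posterior balances the two costs, and their minimum is approached only by local lattices.

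The approximation problem behind this resembles Zador's quantization theorem [9] and the theory of splines with free knots [3]. Our lower bound adapts the linear programming method of Cohn and Kumar [5] to free masses and a varying density. Lattices also arise as low-temperature limits of one-dimensional particle systems; see Sandier and Serfaty [14]. The likelihood is handled by a convexity argument in the manner of Walker, Lijoi and Prünster [17]. The posterior spread is handled by a leave-one-out identity of the type used by Watanabe [18].

Section 2 gives the assumptions and notation. Section 3 treats the deterministic problem for finite mixtures. Section 4 contains the results on the posterior, and Section 5 discusses their scope. Auxiliary lemmas are proved in the Appendix.

## 2. Preliminaries

Fix $p>0$, not an even integer, and put $s=p+1$. Write $f_{F,\sigma}=F*\psi_\sigma$ and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Under the prior $\pi$, the distribution $F$ is a Dirichlet process with finite base measure $\alpha$, and $\sigma\sim G$ independently. The model draws $\theta_1,\dots,\theta_n$ from $F$ and then $X_i$ from $\psi_\sigma(\cdot-\theta_i)$. The data are in fact i.i.d. from $P_0$, with density $f_0=f_{F_0,\sigma_0}$.

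**(A)** The measure $\alpha$ is carried by a closed interval $\Theta$, possibly $\mathbb R$. There it has a density $\alpha'(\theta)\gtrsim e^{-b|\theta|^\delta}$, for some $b,\delta>0$. The prior $G$ is carried by $[\underline\sigma,\overline\sigma]\subset(0,\infty)$, and $G([\sigma_0-t,\sigma_0+t])\gtrsim t$ for small $t$. A point mass at $\sigma_0$ is allowed.

**(B)** $F_0(\Theta)=1$, and $F_0$ has a bounded density $g_0$ with finitely many discontinuities. Moreover, $\int|\theta|^q\,dF_0<\infty$ for some $q>p+2s(1+\delta)$.

We may assume that $0\in\Theta$. Let $O$ be the open set on which $g_0$ is continuous and positive. With $\zeta$ the Riemann zeta function, define
$$A=\frac{2\Gamma(p)\sin(\pi p/2)}{c_p(2\pi\sigma_0)^s},\qquad \rho=\Big(2s\,\zeta(2s)A^2\,\frac{g_0^2}{f_0}\Big)^{1/(2s+1)},\qquad \Lambda=\Lambda(F_0,\sigma_0)=\int\rho .$$
On $[j,j+1)$ we have $f_0\gtrsim F_0([j,j+1))$. Jensen's inequality therefore gives
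$$\int_j^{j+1}\rho\lesssim F_0([j,j+1))^{1/(2s+1)}.\tag{2.1}$$
These bounds are summable by Hölder's inequality, since $q>2s$. Hence $0<\Lambda<\infty$.

The scale need not be identifiable, so we add a selection condition.

**(C)** Suppose that $f_0=f_{F,\sigma}$ with $F(\Theta)=1$, $\sigma\in[\underline\sigma,\overline\sigma]$ and $\sigma\neq\sigma_0$. Then $F$ has a bounded density with finitely many discontinuities, and $\Lambda(F,\sigma)>\Lambda(F_0,\sigma_0)$.

Condition (C) is vacuous if $\underline\sigma=\overline\sigma$. It is also vacuous if $\Theta$ is bounded, because the tails of $f_0$ then determine $\sigma$. It holds as well when $p=1$ and $\operatorname{ess\,inf}g_0/f_0=0$, which includes normal and compactly supported $g_0$. Indeed, for $p=1$, Fourier transformation shows that $F$ must have density
$$g=(\sigma/\sigma_0)^2g_0+\{1-(\sigma/\sigma_0)^2\}f_0 .$$
For $\sigma>\sigma_0$ this is not nonnegative, and for $\sigma<\sigma_0$ it satisfies $g/\sigma^2>g_0/\sigma_0^2$.

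The normalizing sequences are
$$L=\frac{\log n}{2s+1},\qquad N=(n/L)^{1/(2s+1)},\qquad \varepsilon_n=N^{-s}.$$
Thus $n\varepsilon_n^2=NL$ and $\log N\sim L$. We also put $\gamma=(q-p)/(2s)>1+\delta$ and $a_n=\lceil N^{1/\gamma}\rceil$.

Fix an integer $\ell>s$. The following facts hold uniformly in $\sigma\in[\underline\sigma,\overline\sigma]$. The mixtures are uniformly bounded and equicontinuous. On bounded sets,
$$|\psi_\sigma^{(i)}(x)|\lesssim|x|^{p-i},\qquad x\ne0,\quad 1\le i\le\ell.\tag{2.2}$$
Put $\Psi_T(x)=\max_{0\le i\le\ell}\sup_{|\theta|\le T}|\psi_\sigma^{(i)}(x-\theta)|$ and $\psi_T^-(x)=\inf_{|\theta|\le T}\psi_\sigma(x-\theta)$. Then, for fixed $T$,
$$\log\Psi_T(x)\sim\log\psi_T^-(x)\sim-|x|^p/(p\sigma^p),\qquad |x|\to\infty.\tag{2.3}$$
Write $\tilde h(t)=\int h(x)e^{-2\pi itx}dx$. By a formula of Pólya [10],
$$|t|^s\tilde\psi_\sigma(t)\to A(\sigma_0/\sigma)^s\ne0,\qquad |t|\to\infty.\tag{2.4}$$
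The function $\tilde\psi_\sigma$ is positive for $p\le2$ and entire for $p>1$, so it is nonzero almost everywhere.

For nonnegative integrable $f$ and $g$, let
$$Q(f,g)=\int(\sqrt f-\sqrt g)^2\{1+(1\wedge g/f)\},\qquad Q(f)=Q(f,f_0).$$
Then $d_H^2\le Q\le2d_H^2$. The function $(u,v)\mapsto|u-v|\{1+(1\wedge v^2/u^2)\}^{1/2}$ is Lipschitz on the positive quadrant, so $\sqrt Q$ is $d_H$-Lipschitz in both arguments. For a density $f$ and $0<\lambda<1/2$,
$$\int f^\lambda f_0^{1-\lambda}\le1-\lambda(1-2\lambda)Q(f).\tag{2.5}$$
To see this, apply Taylor's formula at $v=1$ to $(1-\lambda+\lambda v^2-v^{2\lambda})/\lambda$, whose second derivative is $2+2(1-2\lambda)v^{2\lambda-2}$, and take $v^2=f/f_0$.

Finally, let $k(F)$ be the number of atoms of $F$ with mass at least $n^{-3}$, and define
$$\mathcal E_n(F,\sigma)=\varepsilon_n^{-2}Q(f_{F,\sigma})+\frac{k(F)}N,\qquad \mathcal E^*=\Big(1+\frac1{2s}\Big)\Lambda .$$

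## 3. Finite mixtures

Let $F_n=\sum_{j=1}^Kw_j\delta_{z_j}$ be probability measures on $\Theta$, with $z_1<\dots<z_K$ and $w_j\ge1/n$. Let $\sigma_n\in[\underline\sigma,\overline\sigma]$ and $f_n=f_{F_n,\sigma_n}$. The normalized masses and gaps are
$$U_j=\frac{N\rho(z_j)w_j}{g_0(z_j)},\qquad V_j=N\int_{z_j}^{z_{j+1}}\rho,$$
with $U_j=0$ if $z_j\notin O$. The phase is $y_n(x)=(x-z_j)/(z_{j+1}-z_j)$ on $[z_j,z_{j+1})$, and zero elsewhere. For $x\in O$, put
$$\Omega_n(x)=A\,g_0(x)\rho(x)^{-s}Z(y_n(x)),\qquad Z(y)=2\sum_{m\ge1}\frac{\cos2\pi my}{m^s}.$$
Consider the following properties.

- **(P1)** $\sigma_n\to\sigma_0$ and $\varepsilon_n^{-2}d_H^2(f_n,f_0)\to\Lambda/(4s)$.
- **(P2)** $N^{-1}\sum_j\delta_{z_j}\to\rho(x)\,dx$ weakly. In particular, $K/N\to\Lambda$.
- **(P3)** $N^{-1}\sum_j(|U_j-1|\wedge1)\to0$ and $N^{-1}\sum_{j<K}|V_j-1|\to0$.
- **(P4)** $\int\big(|\varepsilon_n^{-1}(f_n-f_0)-\Omega_n|\wedge1\big)\,dF_0\to0$.

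Under (P2) the atoms become dense in $O$, while $y_n$ is linear on each gap. Hence
$$\text{the law of }(x,y_n(x))\text{ under }F_0\text{ tends weakly to }F_0\otimes\text{Uniform}(0,1).\tag{3.1}$$

**Theorem 3.1.** *Assume (B) and (C). Then $\liminf\mathcal E_n(F_n,\sigma_n)\ge\mathcal E^*$. If $\mathcal E_n(F_n,\sigma_n)\to\mathcal E^*$, then (P1)–(P4) hold. In that case, for every $\eta>0$ there is a compact interval $J$, not depending on the sequence, such that*
$$\limsup\varepsilon_n^{-2}\int_{J^c}(\sqrt{f_n}-\sqrt{f_0})^2\le\eta.\tag{3.2}$$
*The same statements hold along subsequences.*

*Proof.* **Step 1: reduction.** We may pass to subsequences and suppose that $\mathcal E_n=\mathcal E_n(F_n,\sigma_n)$ is bounded. Then $f_n\to f_0$ in $L_1$, and uniformly by equicontinuity. So $(F_n)$ is tight, and we may suppose that $F_n\to F_\infty$ weakly and $\sigma_n\to\sigma$, where $f_{F_\infty,\sigma}=f_0$. If $\sigma=\sigma_0$, then $F_\infty=F_0$. Otherwise (C) applies.

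Steps 2 and 3 work for any limit with a bounded density having finitely many discontinuities. They give $\liminf\mathcal E_n\ge\{1+1/(2s)\}\Lambda(F_\infty,\sigma)$. By (C), this proves the first assertion, and it forces $\sigma=\sigma_0$ when $\mathcal E_n\to\mathcal E^*$. We therefore write the argument for $(F_\infty,\sigma)=(F_0,\sigma_0)$.

**Step 2: a local inequality.** Let $\varphi$ be the function of Lemma A.1. Fix $c\in(0,1]$ with $c^{-2s}\ge\tilde\varphi(0)$, and put $\omega(t)=(c\vee|t|)^{-s}$. Then $\tilde\varphi\le\omega^2$.

For fixed $r>0$, let $S_n$ and $T_n$ be the Fourier multipliers with symbols $\omega(t/(rN))$ and $|t/(rN)|^s\omega(t/(rN))$. The second symbol takes values in $[0,1]$. Put $\mu_n=F_n-F_0$ and $e_n=N^s(f_n-f_0)$. The sequence $e_n$ is bounded in $L_2$. We claim that
$$\|S_n\mu_n-r^sA^{-1}T_ne_n\|_2\to0.\tag{3.3}$$
On bounded sets of frequencies both terms tend to zero, because $\tilde\mu_n\to0$ boundedly and the symbol of $T_n$ tends to zero uniformly. For large $|t|$, put $h_n=|t|^s\tilde\psi_{\sigma_n}/A$ and $h=|t|^s\tilde\psi_{\sigma_0}/A$. Then
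$$\widetilde{S_n\mu_n}=h_n^{-1}r^sA^{-1}\widetilde{T_ne_n}+\omega(t/(rN))\,(h/h_n-1)\,\tilde g_0 .$$
By (2.4), $h_n$ and $h$ are uniformly close to one when $|t|$ and $n$ are large. Since $\tilde g_0\in L_2$, (3.3) follows.

Let $\chi\in C_c^\infty(O)$ be real. Multiplication by $\chi$ convolves Fourier transforms with the rapidly decreasing function $\tilde\chi$. Also, $|\omega(t)-\omega(t-v)|\lesssim|v|(1+|v|)^s\omega(t-v)$, and $|t|^s\omega(t)$ is Lipschitz. Young's inequality gives
$$\|S_n(\chi\mu_n)-\chi S_n\mu_n\|_2\lesssim N^{-1}\|S_n\mu_n\|_2,\qquad\|T_n\chi-\chi T_n\|_{L_2\to L_2}\lesssim N^{-1}.\tag{3.4}$$
Combining (3.3) and (3.4),
$$\int\tilde\varphi\Big(\frac t{rN}\Big)|\widetilde{\chi\mu_n}(t)|^2dt\le\|S_n(\chi\mu_n)\|_2^2\le r^{2s}A^{-2}\|\chi e_n\|_2^2+o(1).$$
The left side equals $\iint rN\varphi(rN(x-y))\chi(x)\chi(y)\,d\mu_n(x)\,d\mu_n(y)$. The convolution of $rN\varphi(rN\cdot)$ with $\chi g_0$ tends uniformly to $\tilde\varphi(0)\chi g_0$. Expanding $\mu_n$, we obtain
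$$rN\sum_{i,j}w_iw_j\chi(z_i)\chi(z_j)\varphi(rN(z_i-z_j))\le\tilde\varphi(0)\int\chi^2g_0^2+r^{2s}A^{-2}\|\chi e_n\|_2^2+o(1).\tag{3.5}$$

**Step 3: the lower bound.** Fix a small $\eta>0$. Choose finitely many disjoint compact intervals $I_\nu\subset O$ and smooth functions $0\le\chi_\nu\le1$ supported in $I_\nu$, with two properties. First, on $I_\nu$ the functions $g_0,f_0,\rho$ are within a factor $1\pm\eta$ of their values $g_{(\nu)},f_{(\nu)},r_\nu$ at the midpoint. Second, $\chi=\sum_\nu\chi_\nu$ satisfies $\int\chi^2\rho\ge\Lambda-\eta$.

Let $J$ be a compact interval containing all the $I_\nu$, and write $Q=Q_J+Q_{J^c}$ according to the range of integration. On $J$, the integrand of $Q(f_n)$ equals $(1+o(1))(f_n-f_0)^2/(2f_0)$.

Put $\chi_i=\chi(z_i)$. Let $u_i=r_\nu Nw_i/g_{(\nu)}$ if $z_i\in I_\nu$, and $u_i=1$ otherwise. Multiply (3.5), taken with $\chi_\nu$ and $r_\nu$, by $r_\nu/(\varphi(0)g_{(\nu)}^2)$. By Lemma A.1 and the definition of $\rho$,
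$$\frac{\tilde\varphi(0)}{\varphi(0)}=1-\frac1{2s},\qquad\frac{r_\nu^{2s+1}}{\varphi(0)A^2g_{(\nu)}^2}=\frac1{2f_{(\nu)}}.$$
Summation over $\nu$ gives
$$\frac1N\sum_i\chi_i^2u_i^2+B_n\le\Big(1-\frac1{2s}\Big)\Lambda+\varepsilon_n^{-2}Q_J(f_n)+O(\eta)+o(1),$$
where
$$B_n=\frac1N\sum_\nu\ \sum_{i\ne j:\ z_i,z_j\in I_\nu}\chi_i\chi_ju_iu_j\frac{\varphi(r_\nu N(z_i-z_j))}{\varphi(0)}\ge0 .$$
The constant in $O(\eta)$ depends only on $\Lambda$ and $\limsup\mathcal E_n$. Weak convergence of $F_n$ gives $N^{-1}\sum_i\chi_i^2u_i=\Lambda+O(\eta)+o(1)$. Adding $K/N$ and using $u^2+1=(u-1)^2+2u$, we arrive at
$$\mathcal E_n\ge\mathcal E^*+\varepsilon_n^{-2}Q_{J^c}(f_n)+B_n+\frac1N\sum_i\{1-\chi_i^2+\chi_i^2(u_i-1)^2\}-O(\eta)-o(1).\tag{3.6}$$
This proves the lower bound.

**Step 4: positions and masses.** Suppose that $\mathcal E_n\to\mathcal E^*$. The three nonnegative terms after $\mathcal E^*$ in (3.6) are then $O(\eta)+o(1)$. This gives (3.2). By the Cauchy–Schwarz inequality, for bounded continuous $v$,
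$$\frac1N\sum_iv(z_i)=\frac1N\sum_iv(z_i)\chi_i^2u_i+O(\sqrt\eta)+o(1)=\int v\rho+O(\sqrt\eta)+o(1).$$
This proves (P2). It follows that $\varepsilon_n^{-2}Q(f_n)\to\Lambda/(2s)$. The part of $Q$ outside $J$ is $O(\eta)\varepsilon_n^2$, and on $J$ its integrand is $(2+o(1))(\sqrt{f_n}-\sqrt{f_0})^2$. This proves (P1).

Fix $\tau\in(0,1/2)$ and take $\eta$ much smaller than $\tau$. Call $i$ regular if $\chi_i\ge1/2$ and $|u_i-1|\le\tau$. By (3.6), at most $O(\eta\tau^{-2})N$ indices are irregular.

Consider two consecutive regular atoms in the same $I_\nu$ with $r_\nu N(z_{i+1}-z_i)\le1-\tau$. They contribute at least $\min_{[0,1-\tau]}\varphi/(16N\varphi(0))$ to $B_n$, and this minimum is positive. Letting $\eta\to0$, we conclude that all but $o(N)$ indices satisfy $|U_i-1|\le2\tau$ and $V_i\ge1-2\tau$.

Hence the first part of (P3) holds, and $\sum_i(1-V_i)_+=o(N)$. Since $\sum_iV_i\le N\Lambda=K+o(N)$, the second part follows.

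**Step 5: the error.** Keep $\chi$ from Step 3, let $J'$ be its support, and take $0<r\le\min_{J'}\rho$. Let $\kappa$ be the inverse Fourier transform of $\omega$. It is continuous and $O((1+y^2)^{-1})$, because $\omega$ is integrable and $\omega''$ is a finite measure. The operator $S_n$ is convolution with $rN\kappa(rN\cdot)$.

By (P2) and (P3), for each fixed $M$, the following holds outside a subset of $J'$ of vanishing measure. If $x\in[z_i,z_{i+1})$ and $|j|\le M$, then
$$z_{i+j}=x+\frac{j-y_n(x)+o(1)}{N\rho(x)},\qquad w_{i+j}=\frac{g_0(x)+o(1)}{N\rho(x)}.$$
Truncating $\kappa$ changes $S_nF_n$ in $L_1$ by at most the $L_1$-norm of the part removed. Therefore, up to an error tending to zero in measure on $J'$,
$$S_nF_n=g_0\,\frac r\rho\sum_{j\in\mathbb Z}\kappa\Big(\frac r\rho(y_n-j)\Big)=g_0\big\{\omega(0)+(r/\rho)^sZ(y_n)\big\}.$$
The last equality is Poisson's summation formula. Since $S_nF_0\to\omega(0)g_0$ on $O$, (3.3) shows that $T_ne_n-\Omega_n\to0$ in measure on $J'$.

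It remains to remove $T_n$. Put $\xi=\chi/\sqrt{2f_0}$. By (3.4) and uniform approximation, $T_n\xi-\xi T_n\to0$ in operator norm. By (3.1) and $\int_0^1Z^2=2\zeta(2s)$,
$$\liminf\|T_n(\xi e_n)\|_2^2\ge\lim\int\xi^2\Omega_n^2=\frac1{2s}\int\chi^2\rho\ge\frac{\Lambda-\eta}{2s}.$$
On the other hand, $\limsup\|\xi e_n\|_2^2\le\lim\varepsilon_n^{-2}Q(f_n)=\Lambda/(2s)$. Since $(1-t)^2\le1-t^2$ on $[0,1]$, we get
$$\limsup\|\xi(e_n-T_ne_n)\|_2^2\le\eta/(2s).$$
On $\{\chi\ge1/2\}$ we have $g_0\lesssim\xi^2$, uniformly in $\eta$, and $F_0(\chi<1/2)\to0$ as $\eta\to0$. This proves (P4). $\square$

## 4. Infinite mixtures

Let $\mathbb P$ be the law obtained by drawing the data from $P_0$ and then $(F,\sigma,\theta_1,\dots,\theta_n)$ from the posterior. Let $\mathbb E$ be its expectation, and write $\pi_n[\cdot]$ for posterior expectation. Convergence in $\mathbb P$-probability means that the posterior probability of any fixed deviation tends to zero in $P_0^n$-probability.

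### 4.1. Rate of convergence and clusters

Let $z_1<\dots<z_{K_n}$ be the distinct values among the $\theta_i$, and let $n_j$ be their multiplicities. We apply the notation of Section 3 to $F_n=\sum_j(n_j/n)\delta_{z_j}$ and $\sigma_n=\sigma$. Put
$$R_n=\prod_{i\le n}(f_{F,\sigma}/f_0)(X_i),\qquad D_n=-\mathbb E\log\int R_n\,d\pi .$$

**Theorem 4.1.** *Let $p>0$ not be an even integer, and assume (A), (B) and (C). Then*
$$\mathbb E\Big|\varepsilon_n^{-2}d_H^2(f_{F,\sigma},f_0)-\frac\Lambda{4s}\Big|\to0,\qquad\frac{K_n}N\to\Lambda\ \text{ in }\mathbb P\text{-probability},\qquad\frac{D_n}{NL}\to\mathcal E^*.$$
*Moreover, (P1)–(P4) hold in $\mathbb P$-probability. They remain true when $f_n$ is replaced by the posterior draw $f_{F,\sigma}$.*

*Proof.* Lemma A.3 and Jensen's inequality give
$$D_n\le(\mathcal E^*+o(1))NL.\tag{4.1}$$

Take the cells $C_1,\dots,C_m$ of Lemma A.5, and let $Q_i$ be the infimum of $Q$ over mixtures of densities from $C_i$. Put $\lambda=L^{-1/4}$. For a finite measure $\nu$ on $C_i$, the ratio $\int R_{j+1}d\nu/\int R_jd\nu$ equals $(f/f_0)(X_{j+1})$, where $f$ is such a mixture and depends only on $X_1,\dots,X_j$. Successive conditioning and (2.5) yield
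$$\mathbb E\Big(\int R_n\,d\nu\Big)^\lambda\le\nu(C_i)^\lambda e^{-n\lambda(1-2\lambda)Q_i}.$$
On $C_i$, define $\Phi=n(1-2\lambda)Q_i+k(F)\log(N/L)$. By subadditivity of $t\mapsto t^\lambda$,
$$\mathbb E\Big(\int e^\Phi R_n\,d\pi\Big)^\lambda\le m\Big(\int(N/L)^{k(F)}d\pi\Big)^\lambda .$$
In the stick-breaking representation, the negative logarithms of the remaining lengths form a Poisson process of rate $\alpha(\Theta)$. Hence $k(F)-1$ is dominated by a Poisson variable of mean $3\alpha(\Theta)\log n$, and the last integral is $e^{O(N)}$. Using Jensen's inequality twice,
$$\mathbb E\Phi\le\mathbb E\log\pi_n[e^\Phi]\le D_n+\lambda^{-1}\log m+O(N)=D_n+o(NL).$$
By Lemma A.5, $\Phi\ge(1-o(1))NL\,\mathcal E_n(F,\sigma)-o(NL)$ uniformly. Together with (4.1), this gives
$$\mathbb E\,\mathcal E_n(F,\sigma)\le\frac{D_n}{NL}+o(1)\le\mathcal E^*+o(1).\tag{4.2}$$

Given the data, $\sigma$ and the $\theta_i$, the measure $F$ is a Dirichlet process with base measure $\alpha+nF_n$. Each mass $F(\{z_j\})$ is then smaller than $n^{-3}$ with probability $O(n^{-2})$. Thus $K_n\le k(F)$ with probability tending to one, and $K_n=O_{\mathbb P}(N)$. Furthermore,
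$$d_H^2(f_{F,\sigma},f_n)\le F(\{z_1,\dots,z_{K_n}\}^c)+\sum_j\frac{(F(\{z_j\})-n_j/n)^2}{n_j/n}.$$
The right side has conditional mean $O(K_n/n)$, and $N/n=\varepsilon_n^2/L$. Hence
$$d_H(f_{F,\sigma},f_n)=o_{\mathbb P}(\varepsilon_n),\qquad\mathcal E_n(F_n,\sigma)\le\mathcal E_n(F,\sigma)+o_{\mathbb P}(1).\tag{4.3}$$

By Theorem 3.1, $\mathcal E_n(F_n,\sigma)\ge\mathcal E^*-o(1)$ uniformly. So the nonnegative variables $\mathcal E_n(F,\sigma)$ are at least $\mathcal E^*-o_{\mathbb P}(1)$, and their means are at most $\mathcal E^*+o(1)$. They therefore converge to $\mathcal E^*$ in $L_1(\mathbb P)$. It follows that $D_n/(NL)\to\mathcal E^*$ and that $\mathcal E_n(F_n,\sigma)\to\mathcal E^*$ in probability.

Theorem 3.1, applied along almost surely convergent subsequences, now gives (P1)–(P4) in probability. By (4.3) and the uniform boundedness of the densities, they transfer to $f_{F,\sigma}$. Finally, $\varepsilon_n^{-2}d_H^2(f_{F,\sigma},f_0)\le\mathcal E_n(F,\sigma)$ is uniformly integrable, which gives convergence in mean. $\square$

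The same uniform integrability, with (3.2) and (4.3), shows that for every $\eta>0$ some compact interval $J$ satisfies
$$\mathbb E\int_{J^c}(\sqrt{f_{F,\sigma}}-\sqrt{f_0})^2\le(\eta+o(1))\varepsilon_n^2.\tag{4.4}$$

**Remark 4.1.** The limits depend neither on $\alpha$ nor on $G$. The clusters are distributed with density proportional to $(g_0^2/f_0)^{1/(2p+3)}$. The ratio
$$\frac{n\,d_H^2(f_{F,\sigma},f_0)}{K_n\log n}\to\frac1{4(p+1)(2p+3)}$$
does not even depend on $f_0$. For $p=1$ we have $A=(2\pi\sigma_0)^{-2}$ and $\zeta(4)=\pi^4/90$, which gives (1.1).

**Remark 4.2.** For the normal-Laplace density, [15] gives the bound $n^{-1/4}(\log n)^{5/4}$. The exact rate is $(\log n/n)^{2/5}$, although this density is analytic. The posterior of $\sigma$ is consistent, although $f_0$ is also a Laplace mixture at every smaller scale.

### 4.2. The Bayes' estimator and credible sets

Let $\hat f_n=\pi_n[f_{F,\sigma}]$. Averaging over the phase of the wave $\Omega_n$ would cancel it, so one might expect $\hat f_n$ to be more accurate than a single draw. To first order it is not.

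**Theorem 4.2.** *Under the conditions of Theorem 4.1, $\mathbb E\,d_H^2(f_{F,\sigma},\hat f_n)=o(\varepsilon_n^2)$. Consequently, $\varepsilon_n^{-2}d_H^2(\hat f_n,f_0)\to\Lambda/(4s)$ in mean, and (P4) holds in $\mathbb P$-probability with $\hat f_n$ in place of $f_n$.*

*Proof.* Write $f=f_{F,\sigma}$. Fix $\eta>0$ and take $J$ as in (4.4), with $P_0(J)\ge1/2$. By Lemma A.4, we can measurably assign to $f$ a mixture $f^\circ$ with $\sup_J|f-f^\circ|\le L^{-s/2}\varepsilon_n$, taken from a fixed set of $\exp\{O(N\sqrt L)\}$ mixtures. Put
$$c_f=\frac1{P_0(J)}\int_J(f^\circ-f_0),\qquad v_f=1_J\,(f^\circ/f_0-1-c_f).$$
Then $P_0v_f=0$, $|v_f|\le C_J$ and $P_0v_f^2\le C_J\{d_H^2(f,f_0)+\varepsilon_n^2\}$.

For $\lambda=L^{-1/4}$ and large $n$, we have $P_0e^{\lambda v_f}\le\exp(\lambda^2P_0v_f^2)$. The exponential bound for a maximum over the finitely many functions $v_f$, followed by Theorem 4.1, gives
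$$\mathbb E\,\pi_{n+1}\Big[\frac1{n+1}\sum_{i\le n+1}v_f(X_i)\Big]\le\lambda\,\mathbb E\,\pi_{n+1}[P_0v_f^2]+\frac{O(N\sqrt L)}{\lambda n}=o(\varepsilon_n^2).\tag{4.5}$$
By symmetry, the left side is $\mathbb E\,\pi_{n+1}[v_f(X_{n+1})]$. The posterior $\pi_{n+1}$ has density $f(X_{n+1})/\hat f_n(X_{n+1})$ with respect to $\pi_n$. Since $P_0v_f=0$, the left side of (4.5) is therefore $\mathbb EY_n$, where
$$Y_n=\int_J\frac{f_0}{\hat f_n}\,\pi_n[v_f\,(f-\hat f_n)].$$

Let $E_n$ be the event that $\hat f_n\ge f_0/2$ on $J$. On its complement, equicontinuity and convexity bound $\pi_n[d_H^2(f,f_0)]$ below by a positive constant. Uniform integrability of $\varepsilon_n^{-2}d_H^2(f,f_0)$ then gives $\mathbb P(E_n^c)=o(\varepsilon_n^2)$. As $|Y_n|\le2C_J$, the event $E_n^c$ is negligible.

On $J$, write $f_0v_f=(f-f_0)+h_f$, where $h_f=f^\circ-f-c_ff_0$. On $E_n$,
$$Y_n\ge\frac12\,\pi_n\Big[\int_J\frac{(f-\hat f_n)^2}{\hat f_n}\Big]-\pi_n\Big[\int_J\frac{h_f^2}{f_0}\Big].$$
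We have $\int_Jh_f^2/f_0\le2c_f^2+o(\varepsilon_n^2)$. Also, because $f$ and $f_0$ both integrate to one,
$$|c_f|\le2\Big|\int_{J^c}(f-f_0)\Big|+o(\varepsilon_n)\le4\Big\{\int_{J^c}(\sqrt f-\sqrt{f_0})^2\Big\}^{1/2}+o(\varepsilon_n).$$
Hence (4.4) and (4.5) imply
$$\mathbb E\int_J(\sqrt f-\sqrt{\hat f_n})^2\le(C\eta+o(1))\varepsilon_n^2,$$
with an absolute constant $C$. By convexity, (4.4) also holds for $\hat f_n$, so the same bound holds on $J^c$. Letting $\eta\to0$ proves the first assertion. The others follow from Theorem 4.1. $\square$

**Corollary 4.1.** *Assume the conditions of Theorem 4.1, and fix $M>0$ and $\beta\in(0,1)$.*

*(i) Let $r_n$ be the radius of the smallest Hellinger ball centred at $\hat f_n$ with posterior probability at least $\beta$. Then $P_0^n(d_H(\hat f_n,f_0)\le Mr_n)\to0$.*

*(ii) Let $\mathrm{sd}_n(x)$ be the posterior standard deviation of $f_{F,\sigma}(x)$. Then*
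$$\int P_0^n\big(|\hat f_n(x)-f_0(x)|\le M\,\mathrm{sd}_n(x)\big)\,dF_0(x)\to0.$$
*In particular, the $F_0$-average coverage of equal-tailed credible intervals of any fixed level tends to zero.*

*(iii) Let $(z_j)$ and $(z_i')$ be the cluster locations in two posterior draws that are independent given the data. For every $\tau>0$, the number of $j$ with $\min_i|z_j-z'_i|>\tau/N$ is $o_{\mathbb P}(N)$.*

*Proof.* Markov's inequality and Theorem 4.2 give $r_n=o_{\mathbb P}(\varepsilon_n)$, which proves (i).

For (ii), Theorem 4.2 gives $\mathbb E\int\mathrm{sd}_n^2\,dF_0=o(\varepsilon_n^2)$. The function $Z$ is analytic and non-constant on $(0,1)$, so it is nonzero almost everywhere. By (3.1), $\limsup_n\mathbb E\,F_0(|\Omega_n|\le t)\to0$ as $t\to0$. Now use (P4) for $\hat f_n$. By Chebyshev's inequality, an equal-tailed interval lies within a fixed number of standard deviations of $\hat f_n(x)$.

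For (iii), we argue along almost surely convergent subsequences. Property (P4) for $\hat f_n$ holds with the phase of either draw. Thus $Z(y_n)-Z(y_n')\to0$ in measure on compact subsets of $O$. By (P2), it suffices to count the $z_j$ in such a subset.

By (P2) and (P3), the gaps of $(z_i')$ that are unbounded or have $V_i'>2$ number $o(N)$, and their total $\rho$-measure is $o(1)$. After discarding $o(N)$ indices $j$, we may therefore assume that $1/2\le V_j\le2$ and that $z_j$ lies in a gap with $V_i'\le2$.

Suppose that such a $z_j$ is farther than $\tau/N$ from every $z_i'$. For small $\tau'$, on $[z_j,z_j+\tau'/N]$ we have $y_n\le C\tau'$ and $c\tau\le y_n'\le1-c\tau$. Since $Z<Z(0)$ on $(0,1)$, the difference $Z(y_n)-Z(y_n')$ exceeds a positive constant there. These intervals are disjoint, so there are only $o(N)$ of them. $\square$

**Remark 4.3.** If the locations lie in a known bounded interval, Lemma A.4 implies that the model has Hellinger entropy $O(t^{-1/s})$ at radius $t$. By Birgé [4], some estimator then attains the rate $n^{-s/(2s+1)}$ uniformly. At every density of that model covered by Theorem 4.2, the Bayes' estimator is slower than this by the factor $(\log n)^{s/(2s+1)}$.

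## 5. Final remarks

The results answer the questions of [15] for mixing densities satisfying (B), under the stated conditions on the prior. The irregularity of the kernel does slow the posterior down, and no further smoothness of $g_0$ helps. The constant depends on the kernel through $\sin(\pi p/2)$, which vanishes exactly for the analytic shapes. The posterior is also confident about features that $f_0$ does not have: it fixes the positions of polynomially many cusps, and its pointwise intervals follow the resulting wave.

We have not treated singular mixing distributions, priors on $p$ or on the total mass of $\alpha$, or scale priors whose support reaches zero. The proofs discard terms that are smaller only by logarithmic factors, so they give no guarantee of accuracy at moderate sample sizes.

## Appendix: Auxiliary results

The first lemma supplies the auxiliary function for the linear programming bound.

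**Lemma A.1.** *There is an even, continuous, integrable function $\varphi\ge0$, positive on $(-1,1)$, such that*
$$0\le\tilde\varphi(t)\le|t|^{-2s},\qquad\varphi(0)=4s\,\zeta(2s),\qquad\tilde\varphi(0)=(4s-2)\,\zeta(2s).$$

*Proof.* For $a>0$, let
$$\varphi_a(x)=\Big(\frac{\pi a}{\sinh\pi a}\Big)^2\frac a{\pi(x^2+a^2)}\Big(\frac{\sin\pi x}{\pi x}\Big)^2 .$$
Then
$$\tilde\varphi_a(t)=\Big(\frac{\pi a}{\sinh\pi a}\Big)^2\int_{-1}^1(1-|v|)e^{-2\pi a|t-v|}dv .$$
For $t\ge0$, use $|t-v|\ge t-v$ and $\int_{-1}^1(1-|v|)e^{2\pi av}dv=(\sinh\pi a/\pi a)^2$. This gives $0\le\tilde\varphi_a(t)\le e^{-2\pi a|t|}$, with equality on the right for $|t|\ge1$. As $\varphi_a$ vanishes at the nonzero integers, Poisson's formula yields
$$\tilde\varphi_a(0)=\varphi_a(0)-2\sum_{m\ge1}e^{-2\pi am},\qquad\varphi_a(0)=4\pi a\sum_{m\ge1}me^{-2\pi am}.$$
Take $\varphi=(2\pi)^{2s}\Gamma(2s)^{-1}\int_0^\infty a^{2s-1}\varphi_a\,da$ and integrate these relations. Continuity follows by dominated convergence, since $\varphi_a\le\varphi_a(0)$. $\square$

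In the next two lemmas, $\psi=\psi_{\sigma_0}$. For nonnegative integrable functions, put $\mathrm{KL}(f,g)=\int\{f\log(f/g)-f+g\}$. This divergence is jointly convex and homogeneous, hence subadditive. It satisfies $\mathrm{KL}(0,g)=\int g$ and
$$\mathrm{KL}(f,g)\le\int\frac{(f-g)^2}{2(f\wedge g)}.\tag{A.1}$$
If $f$ is a density, normalizing $g$ does not increase $\mathrm{KL}(f,g)$.

**Lemma A.2.** *Let $H$ be a probability measure on an interval of length one, and let $k\in\mathbb N$. There is a probability measure $H'$ with at most $Ck$ atoms, all in the support of $H$, such that $\mathrm{KL}(\psi*H,\psi*H')\le Ck^{-2s}$. The constant $C$ depends only on $\psi$ and $\ell$.*

*Proof.* We may take the interval to be $[0,1]$. Cut it at the points $i/k$ and at the $i/k$-quantiles of $H$, and keep any mass at the cuts. Each open piece has mass at most $1/k$. By Lemma A.1 of Ghosal and van der Vaart [8], the restriction of $H$ to a piece can be replaced by at most $\ell$ atoms in its support, with the same moments of orders $0,\dots,\ell-1$.

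Let $\Delta$ be the difference of the distribution functions of $H$ and $H'$. Then $|\Delta|\le1/k$. On each cell $[i/k,(i+1)/k]$, the function $\Delta$ is orthogonal to polynomials of degree at most $\ell-2$. Also,
$$\psi*(H-H')(x)=\int\psi'(x-\theta)\Delta(\theta)\,d\theta .$$
Let $|x|\le3$. By (2.2), the cells within $1/k$ of $x$ contribute $O(k^{-s})$. By Taylor's formula, a cell at distance at least $i/k$ contributes $O(k^{-s}i^{p-\ell})$, which is summable in $i$. For $|x|>3$, the whole integral is $O(k^{-\ell}\Psi_1(x))$. Both mixtures are at least $\psi_1^-$, so (A.1) and (2.3) complete the proof. $\square$

The prior mass must be estimated with the exact constant. Prescribing every atom to polynomial precision is too costly, while moving the atoms independently destroys the approximation. We let most atoms move freely and use the others to restore moments.

**Lemma A.3.** *Assume (A) and (B). For every $\eta>0$ and all large $n$,*
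$$\pi\Big(\mathrm{KL}(f_0,f_{F,\sigma})\le\Big(\frac\Lambda{2s}+\eta\Big)\varepsilon_n^2\Big)\ge e^{-(\Lambda+\eta)NL}.$$

*Proof.* Let $\eta<1$. It suffices to prove the assertion with $C\eta$ in place of $\eta$. Here $C$ denotes constants independent of $\eta$, while the constants in $O(\cdot)$ may depend on $\eta$.

**Step 1: a lattice for most of the mass.** For an integer $T$, put $g_T=g_01_{[-T,T]}$ and $f_T=\psi*g_T$. Define $\rho_T$ and $\Lambda_T$ from these functions as $\rho$ and $\Lambda$ were defined. The bound (2.1) holds for $\rho_T$ uniformly in $T$, so $\Lambda_T\to\Lambda$ by dominated convergence.

Take $T$ large, with $\Lambda_T\le\Lambda+\eta$. Choose finitely many disjoint open intervals $I_\nu$ with closures in $O\cap[-T,T]$, and numbers $r_\nu\ge\sup_{I_\nu}\rho_T$ with $\sum r_\nu|I_\nu|\le\Lambda_T+\eta$. Choose smooth functions $0\le u_\nu\le g_0$, positive exactly on $I_\nu$. These choices can be made so that $u=\sum u_\nu$ and $H=F_0-u\,dx$ satisfy
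$$\int(2+|\theta|)^q\,dH\le\eta^{2s+1},\qquad\psi*u\ge f_T/(1+\eta)\ \text{ on }[-T,T].$$
Let
$$H_1=\sum_\nu\sum_{i\in\mathbb Z}\frac1{r_\nu N}\,u_\nu\Big(\frac i{r_\nu N}\Big)\,\delta_{i/(r_\nu N)} .$$
This measure has at most $(\Lambda+2\eta)N+O(1)$ atoms.

By Fourier inversion, (2.4) and dominated convergence, as $|t|\to\infty$,
$$\int\psi(x-\theta)u_\nu(\theta)e^{2\pi it\theta}d\theta=|t|^{-s}e^{2\pi itx}\{Au_\nu(x)+o(1)\}$$
uniformly in $x$. For $|x|\ge T+2$, integration by parts bounds the left side by $O(|t|^{-\ell}\Psi_T(x))$. Poisson's formula thus gives
$$N^s\,(\psi*H_1-\psi*u)(x)=A\sum_\nu r_\nu^{-s}u_\nu(x)Z(r_\nu Nx)+o(1)\tag{A.2}$$
uniformly in $x$. For $|x|\ge T+2$, the left side is $O(N^{s-\ell}\Psi_{T+1}(x))$.

**Step 2: freeing most atoms.** Put all but at most $\eta N$ atoms of $H_1$ into disjoint groups of $\lceil\ell/\eta\rceil$ consecutive points of one lattice. We can require all masses in the groups to be at least $c/N$, where $c=c(\eta)>0$. Call the last $\ell$ atoms of each group *pinned* and the others *free*. Atoms outside the groups are pinned.

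Change the position and the mass of each free atom arbitrarily, by at most $1/(NL)$. In each group, adjust the $\ell$ pinned masses to restore the moments of orders $0,\dots,\ell-1$. After rescaling by $N$, this is a fixed Vandermonde system. The pinned masses therefore change by $O(1/(NL))$ and remain positive. Call the resulting measure $H_1^*$.

Let $|x|\le T+2$. By Taylor's formula and (2.2), a group at distance at least $i/N$ from $x$ changes $\psi*H_1(x)$ by $O(N^{-s}i^{p-\ell})$. For the groups within a fixed distance $i_0/N$, we may replace $\psi$ by $\psi-\psi(0)$, because their total masses are unchanged. They contribute $O(N^{-s}L^{-(1\wedge p)})$. Letting $i_0\to\infty$ shows that the total change is $o(N^{-s})$, uniformly. For $|x|>T+2$, it is $O(N^{-\ell}\Psi_{T+1}(x))$.

Hence (A.2) and its tail bound hold for $H_1^*$, uniformly over the changes. By (A.1) and (2.3),
$$\limsup\varepsilon_n^{-2}\,\mathrm{KL}(\psi*u,\psi*H_1^*)\le\zeta(2s)A^2\sum_\nu r_\nu^{-2s}\int\frac{u_\nu^2}{\psi*u}\le(1+\eta)\frac{\Lambda_T}{2s}.$$

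**Step 3: the remainder.** For $-a_n\le j<a_n$, apply Lemma A.2 to the normalized restriction of $H$ to $[j,j+1)$, with $k_j=\lceil\eta N(1+|j|)^{-\gamma}\rceil$. Move the rest of $H$ to the origin. The resulting measure $H_2$ has at most $C(\eta N+a_n)$ atoms, all of which we call pinned. Their positions satisfy $\sum|z|^\delta=O(N)$, because $\gamma>1+\delta$.

Use subadditivity, convexity and the bound $\mathrm{KL}(\psi(\cdot-\theta),\psi)\lesssim1+|\theta|^p$. They give
$$\mathrm{KL}(\psi*H,\psi*H_2)\le\frac{C}{(\eta N)^{2s}}\int(2+|\theta|)^{2s\gamma}dH+C\int_{|\theta|\ge a_n}|\theta|^pdF_0\le(C\eta+o(1))\varepsilon_n^2 .$$
Therefore
$$\mathrm{KL}\big(f_0,\psi*(H_1^*+H_2)\big)\le\Big(\frac\Lambda{2s}+C\eta\Big)\varepsilon_n^2 .$$
In total there are $k\le(\Lambda+C\eta)N$ atoms, of which $k_1\le C\eta N$ are pinned.

**Step 4: the prior probability.** Put $\tau=n^{-(p+2)/(1\wedge p)}$. We allow four further changes:

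- each pinned atom moves within $\Theta$ by at most $\tau$;
- each pinned mass increases by an amount in $[\tau,2\tau]$;
- a measure of mass at most $2\alpha(\Theta)\tau$ is added;
- the scale moves by at most $\tau$.

The moves alter each log-kernel by $O(\tau^{1\wedge p}(a_n+|x|)^p)$. Added mass increases the divergence by at most that mass. So these changes, followed by normalization, increase the divergence by $O(1/n)=o(\varepsilon_n^2)$.

The Dirichlet process is the normalization of $\sum v\delta_z$, where the points $(z,v)$ form a Poisson process of intensity $v^{-1}e^{-v}\,dv\,\alpha(dz)$. By Markov's inequality, the points with $v\le\tau$ have total mass at most $2\alpha(\Theta)\tau$ with probability at least $1/2$. Independently, the points with $v>\tau$ form one of our configurations with probability at least
$$k^{-k_1}\exp\Big\{-\alpha(\Theta)\int_\tau^\infty v^{-1}e^{-v}dv\Big\}\int\prod_{j\le k}v_j^{-1}e^{-v_j}\alpha'(z_j)\,dv_j\,dz_j .$$
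The integral is over the labelled configurations. The factor $k^{-k_1}$ accounts for multiple labellings: once the pinned atoms are labelled, the free ones are determined by their order.

Integrate over the pinned atoms first. Each contributes at least $\tau^2\exp\{-C(1+|z|^\delta)\}$. Each free atom has $v^{-1}\gtrsim N$ and ranges over a square of side $2/(NL)$, so it contributes at least a constant times $1/(NL^2)$. The prior of the scale contributes at least a constant times $\tau$. The negative logarithm of the total probability is thus at most
$$k\log N+Ck_1\log n+O(N\log L)\le(\Lambda+C\eta)NL.\qquad\square$$

The last two lemmas show that the entropy of the model is negligible compared with $NL$. We use the following fact; see Edmunds and Triebel [6], Section 3.3. For $s>1$, the unit ball of the Besov space $B^s_{1,\infty}$ on a bounded interval is covered by at most $\exp(Ct^{-1/s})$ sup-norm balls of radius $t$.

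**Lemma A.4.** *(i) On a compact interval $J$, the mixtures $f_{F,\sigma}$ with $\sigma\in[\underline\sigma,\overline\sigma]$ are covered by at most $\exp(C_Jt^{-1/s})$ sup-norm balls of radius $t$.*

*(ii) For each such $\sigma$, the mixtures with $F([0,1])=1$ can be partitioned into at most $\exp(Ct^{-1/s})$ Borel sets of $d_H$-diameter at most $t$. The constant $C$ does not depend on $\sigma$.*

*Proof.* Consider the $\ell$th difference of $\psi_\sigma$ with step $h\le1$. It is $O(h^p)$ on $|x|\le2\ell h$. By (2.2) and (2.3), its $L_1$-norm elsewhere is $O(h^s)$. Hence the mixtures form a bounded subset of $B^s_{1,\infty}(\mathbb R)$, which proves (i).

For (ii), let $l_j=\inf_{[j,j+1]}\psi_1^-$. On $[j,j+1]$ the mixtures are at least $l_j$. Their Besov norms there are bounded by numbers $b_j$, and we may take $b_j\lesssim\sup_{[j,j+1]}\Psi_1$ for $|j|\ge3$. By (2.3), $b_j/\sqrt{l_j}$ decays faster than every power of $|j|$.

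On each such interval, partition the mixtures into sets of sup-norm diameter at most $t\sqrt{l_j}/(1+|j|)$. Only finitely many of these partitions are nontrivial. Their common refinement has sets of Hellinger diameter at most $t$. The logarithm of their number is at most a constant times $\sum_j\{b_j(1+|j|)/(t\sqrt{l_j})\}^{1/s}$, which is $O(t^{-1/s})$. $\square$

**Lemma A.5.** *Assume (B). The pairs $(F,\sigma)$ with $\sigma\in[\underline\sigma,\overline\sigma]$ can be partitioned into Borel cells $C_1,\dots,C_m$, with $\log m=O(N\sqrt L)$, that have the following property. Uniformly over $i$, over $(F,\sigma)\in C_i$ and over mixtures $f$ of densities from $C_i$,*
$$Q(f)\ge(1-o(1))\,Q(f_{F,\sigma})-o(\varepsilon_n^2).$$

*Proof.* For $-a_n\le j<a_n$, put $m_j=F([j,j+1))$ and $t_j=L^{-s/2}\varepsilon_n(1+|j|)^{\gamma s}$. Then $t_j\lesssim L^{-s/2}$.

A cell specifies $\sigma$ and each $m_j$ to within $n^{-2}$. Let $\sigma^*$ be a fixed representative of the specified range of $\sigma$. The cell also specifies, for each $j$, the set of Lemma A.4(ii), at radius $t_j$, containing the convolution of $\psi_{\sigma^*}$ with the normalized restriction of $F$ to $[j,j+1)$. If $m_j=0$, we use $\delta_j$ for this restriction. Then
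$$\log m\lesssim a_n\log n+\sum_jt_j^{-1/s}\lesssim N\sqrt L .$$

Since $\|\psi_\sigma-\psi_{\sigma^*}\|_1\lesssim|\sigma-\sigma^*|$, we may replace all scales in the cell by $\sigma^*$, at a Hellinger cost of $O(1/n)$. Split both $f$ and $f_{F,\sigma}$ into an inner part, coming from locations in $[-a_n,a_n)$, and an outer part.

The masses of the two outer parts differ by $O(1/n)$. By convexity and subadditivity, the squared Hellinger distance between the two inner parts is $O(\sum_jm_jt_j^2+1/n)$. Moreover,
$$m_j\lesssim\int_j^{j+1}f_{F,\sigma}\le2\int_j^{j+1}\big\{f_0+(\sqrt{f_{F,\sigma}}-\sqrt{f_0})^2\big\}.$$
As $f_0$ has a finite moment of order $2s\gamma$, it follows that
$$\sum_jm_jt_j^2\lesssim L^{-s}\{\varepsilon_n^2+Q(f_{F,\sigma})\}.$$

Let $I=[-a_n/2,a_n/2]$. The mass of $f_0$ outside $I$ is $o(\varepsilon_n^2)$, and so is the mass of any outer part inside $I$. Remove these two masses and use the Lipschitz property of $\sqrt Q$. This gives
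$$\sqrt{Q(f)}=\Big\{Q(f^{\rm in},f_01_I)+\int f^{\rm out}\Big\}^{1/2}+o(\varepsilon_n),$$
and likewise for $f_{F,\sigma}$. One more use of the Lipschitz property yields $\sqrt{Q(f)}\ge(1-o(1))\sqrt{Q(f_{F,\sigma})}-o(\varepsilon_n)$, which implies the assertion. $\square$
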